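# The Limits of Factorial Powers: Exact Acceleration Exponents under Relative Gradient Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorial powers of order 0 and 1 lie behind the $1/n$ and $1/n^2$ rates of smooth convex optimization. We show that fractional orders give optimal rates when the gradients are inexact. For relative errors of any size $\alpha\in(0,1)$, the critical order is $r_*=\arccos(\alpha)/\pi$. When the errors are bounded cumulatively, as in robust control, the optimal exponent of the condition number over all deterministic methods is $1/(1+r_*)$. When each error is bounded separately, the optimal rate exponent is $1+r_*$ over all deterministic methods whose gradients stay within a constant factor of the initial gradient in mean square. Any polynomially faster method must let its gradients grow polynomially. The lower bounds reduce every adaptive method to a single estimate on the triangular factors of a matrix close to the identity.

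## 1 Introduction

We study the problem
$$x_*\in\arg\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex and $L$-smooth. At its $k$th query a method receives $\tilde g_k=g_k+e_k$, where $g_k=\nabla f(x_k)$ and $e_k$ is an error of relative size $\alpha\in(0,1)$. We measure this size in one of two ways:
$$\text{pointwise:}\qquad \|e_k\|\le\alpha\|g_k\|\quad\text{for all }k,\tag{1}$$
$$\text{cumulative:}\qquad \sum_{k=0}^n\|e_k\|^2\le\alpha^2\sum_{k=0}^n\|g_k\|^2\quad\text{for all }n.\tag{2}$$
Condition (1) is the relative noise model of Polyak (1987). Condition (2) is weaker. It is the usual description of multiplicative uncertainty in robust control, and it lets an error depend on earlier gradients.

Gradient descent keeps its order of convergence under (1) for every $\alpha<1$ (Polyak, 1987; Vernimmen and Glineur, 2025). Acceleration is more fragile. Following Gannot (2022), it was shown to survive when $\alpha\lesssim\kappa^{-1/2}$, where $\kappa$ is the condition number (Kornilov et al., 2023; Vasin et al., 2025). Tyurin et al. (2026) report the range $\alpha\lesssim(LR^2/\varepsilon)^{-1/4}$ for convex problems with initial distance $R$ and accuracy $\varepsilon$. In the other direction, Vasin and Gasnikov (2026) use quadratic functions to rule out the $1/n^2$ rate at any fixed $\alpha>0$. This leaves the question of which exponent is the right one when $\alpha$ is fixed.

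Defazio and Gower (2020) associate factorial powers of order $r$ with rates of order $n^{-(1+r)}$, and use half-integer orders to sharpen constants. Here we find problems in which a fractional order determines the optimal exponent. That order is
$$\boxed{\;r_*:=\frac{\arccos\alpha}{\pi}\in\left(0,\tfrac12\right).\;}$$

**Contributions**

1. Under cumulative errors, we determine the optimal exponent of $\kappa$ over all deterministic methods, at every error level. See row 1 of Table 1. As $\alpha\to0$ the exponent tends to $2/3$, whereas it is $1/2$ for exact gradients.
2. Under pointwise errors, we prove a trade-off between the speed of any deterministic method and the growth of its gradients. This gives the exact exponent for methods whose gradients remain bounded. See row 2.
3. We show that momentum with a factorial power kernel approaches both exponents.
4. We give a technique for turning duality arguments about fixed coefficients into lower bounds against adaptive methods.

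| Functions | Errors | Methods covered by the lower bound | Optimal order | With exact gradients, any method | Result |
|---|---|---|---|---|---|
| Strongly convex | Cumulative | All deterministic | $\kappa^{1/(1+r_*)}$ queries | $\kappa^{1/2}$ | Theorem 4 |
| Convex | Pointwise | All deterministic with bounded overshoot | $n^{-(1+r_*)}$ error | $n^{-2}$ | Theorems 2, 3 |

*Table 1: Summary of results. The upper and lower bounds match up to an arbitrarily small change in the exponent. Overshoot is defined in (4).*

## 2 Factorial Powers as Kernels

The rising factorial power is $k^{\overline r}=\Gamma(k+r)/\Gamma(k)$. Defazio and Gower apply it to the iteration number. We apply it to the age of a gradient.

For real $s$, let $a^s_j$ be the coefficient of $z^j$ in $(1-z)^{-s}$. For $s>0$ this equals $(j+1)^{\overline{s-1}}/\Gamma(s)$. For a sequence $u$ that vanishes at all sufficiently negative indices, define the fractional sum
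$$(S^su)_k:=\sum_{j\ge0}a_j^s\,u_{k-j}.\tag{3}$$
Thus $S^1$ is summation and $S^{-1}$ is differencing.

### 2.1 Notation and Assumptions

Throughout, $f$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x_*$ with $\|x_0-x_*\|\le R$. We write $f_*=f(x_*)$. If $f$ is $\mu$-strongly convex, then $\kappa=L/\mu$. We also set $\gamma=\sqrt{1-\alpha^2}=\sin(\pi r_*)$. The positive constants $c$ and $C$ depend only on $\alpha$ and the chosen orders, and may change from line to line.

**Methods.** A method is any deterministic rule that chooses $x_k$ from $\tilde g_0,\dots,\tilde g_{k-1}$. It may be nonlinear or discontinuous, and it may leave the span of these vectors. It may know $L,R,\mu,\alpha$ and the number of queries $n$. It does not see function values. Its output after querying $x_0,\dots,x_{n-1}$ is denoted by $x_n$. The errors are adversarial and may depend on the history.

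**Overshoot.** A run has overshoot at most $A$ if
$$\frac1{n+1}\sum_{k=0}^n\|\nabla f(x_k)\|^2\le A^2\|\nabla f(x_0)\|^2.\tag{4}$$

All theorems are proved in the appendices.

### 2.2 Properties of the Kernels

Let $0<s<1$ and $0<r<1$. We use four facts.

- **Composition.** Multiplying generating functions gives $S^{s'}S^{s''}=S^{s'+s''}$ for all real $s',s''$.
- **Decay.** The numbers $a_j^s=\prod_{i=1}^j(1-\frac{1-s}{i})$ are positive and decreasing. Since $1-x\le e^{-x}$, they satisfy $a_j^s\le(j+1)^{s-1}$.
- **Differences.** Put $Q_j=a_j^{1-r}$, and $q_j=Q_{j-1}-Q_j=rQ_{j-1}/j$ for $j\ge1$. The $q_j$ are positive and decreasing, $\sum_{j>m}q_j=Q_m$, and $Q_0=1$. Moreover
$$(S^{-r}u)_k=u_k-\sum_{j\ge1}q_ju_{k-j}.$$
- **Phase.** On the unit circle, $1-z=\varrho e^{i\psi}$ with $0\le\varrho\le2$ and $|\psi|\le\pi/2$. Hence $S^r$ rotates each frequency by at most $\pi r/2$.

## 3 From Kernels to Momentum

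*Fractional momentum* of order $r$ is the iteration
$$x_{k+1}=x_k-\frac{\eta}{\Gamma(r)}\sum_{j=0}^k(j+1)^{\overline{r-1}}\,\tilde g_{k-j}.\tag{5}$$
It tends to gradient descent as $r\to0$, and it is the undamped heavy ball method at $r=1$. Yarotsky (2025) showed that stationary methods with this type of memory accelerate on quadratics. The next theorem applies to all smooth convex functions and allows adversarial errors.

**Theorem 1.** *Let $0<r<r_*$, $\beta=\cos(\pi r)-\alpha$ and $\eta=r\beta/(2L)$. Suppose that, for some $E\ge0$, the errors in (5) satisfy*
$$\Big(\sum_{k<n}\|e_k\|^2\Big)^{1/2}\le\alpha\Big(\sum_{k<n}\|g_k\|^2\Big)^{1/2}+E.$$
*Then for every integer $m\ge0$,*
$$\sum_{k=0}^n\|g_k\|^2\le C\left((m+1)\|g_0\|^2+\frac{L(f(x_0)-f_*)}{(m+1)^{r}}+E^2\right).\tag{6}$$

The proof pairs the step $S^r\tilde g$ with the fractional difference $S^{-r}g$. The two filters have reciprocal gains, so the pairing does not amplify the errors. Their phases differ by at most $\pi r$, so it retains a fraction $\cos(\pi r)$ of the gradient energy. The gradients therefore dominate the errors when $\cos(\pi r)>\alpha$, that is, when $r<r_*$.

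In control terminology, this pairing is a multiplier of Zames and Falb (1968). Such multipliers were brought to optimization by Lessard et al. (2016).

## 4 From Momentum to Any-Time Rates

Restarting (5) on regularized problems gives a method that needs neither $n$ nor $R$.

> **Algorithm 1: Restarted fractional momentum**
>
> **Initialize:** $u_0=x_0$, and fix a positive integer $J$.
>
> **For** $i=0,1,2,\dots$
> 1. Set $\mu_i=L2^{-(1+r)i}$ and $f_i(x)=f(x)+\frac{\mu_i}2\|x-x_0\|^2$.
> 2. Starting from $u_i$ with empty memory, run (5) for $J2^i$ queries, with $\eta=r\beta/(4L)$ and the gradient estimates $\tilde g+\mu_i(x-x_0)$.
> 3. Let $u_{i+1}$ be a query of this epoch whose gradient estimate has the smallest norm.
>
> **Output** at any time: the most recent $u_i$.

**Theorem 2.** *Let $0<r<r_*$, and let $J$ be a sufficiently large constant depending on $\alpha$ and $r$. Under pointwise errors, Algorithm 1 stopped after any $n\ge1$ queries has overshoot at most $C$, and its output satisfies*
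$$f(x_n)-f_*\le\frac{CLR^2}{n^{1+r}}.$$

Rates between $1/n$ and $1/n^2$ also occur in the intermediate methods of Devolder et al. (2013), where speed is traded against the accumulation of an absolute error. In Theorem 2 there is no error floor.

## 5 From Rates to Lower Bounds

Our main results show that the order $r_*$ is a limit for every deterministic method.

**Theorem 3.** *Let $r>r_*$, $n\ge1$, $A\ge1$ and $d\ge3n+3$. For every method and all $L,R>0$, there are a function $f$ and pointwise errors for which either the overshoot exceeds $A$, or*
$$f(x_n)-f_*\ge\frac{cLR^2}{A\,n^{1+r}}.$$

By Theorems 2 and 3, the optimal rate exponent among methods with overshoot $n^{o(1)}$ is exactly $1+r_*$. A method with rate $O(n^{-p})$ for some $p>1+r_*$ must have worst-case overshoot at least $n^{p-1-r_*-o(1)}$.

Under cumulative errors no condition on the overshoot is needed. Let $N(\kappa,\varepsilon)$ be the smallest $n$ for which, in every dimension, some method guarantees
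$$f(x_n)-f_*\le\varepsilon\,\frac{\|\nabla f(x_0)\|^2}{\mu}\tag{7}$$
for all $L$-smooth, $\mu$-strongly convex functions and all errors satisfying (2). Since $f(x_0)-f_*\le\|\nabla f(x_0)\|^2/(2\mu)$, this asks for a fixed-factor improvement on the initial bound.

**Theorem 4.** *Let $0<r<r_*<r'$. There are $c,C,\varepsilon_0>0$ such that for all $\kappa\ge C$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,\kappa^{1/(1+r')}\le N(\kappa,\varepsilon)\le\frac C\varepsilon\,\kappa^{1/(1+r)}.$$
*The upper bound is attained by averaging the iterates of (5).*

The optimal exponent of the condition number is therefore
$$\frac{1}{1+r_*}=\frac{\pi}{\pi+\arccos\alpha}.$$
It equals $3/4$ at $\alpha=1/2$. It exceeds $2/3$ for every $\alpha>0$, although exact gradients give (7) in $O(\sqrt\kappa\log(1/\varepsilon))$ queries (Nesterov, 2004). In this sense the half-power is the limit of robust acceleration.

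### 5.1 Triangular Factors

Performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017) describes the worst case of a method with fixed coefficients by a semidefinite program. An adaptive method has no fixed coefficients. We therefore place all possible choices in a tree, and impose convexity only along its branches.

If the tree admits no hard instance, duality produces a matrix $P=MK$ with $\|I-P\|\le\gamma$. Here $K$ contains the coefficients of all the methods, and $M$ has the sign pattern of a graph Laplacian. The next lemma then limits how far any branch can travel.

**Lemma 5.** *Let $P$ act on an orthogonal sum of at most $n$ finite-dimensional Hilbert spaces, with $\|I-P\|\le\sin(\pi r_*)$. Then $P=U\Lambda$, where $U$ is invertible and block upper triangular, and $\Lambda$ is block lower triangular with identity diagonal blocks. For every $r\in(r_*,1/2)$,*
$$\|\Lambda\|\le Cn^r.$$
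*The constant does not depend on the sizes of the blocks.*

This is an estimate in the tradition of Gohberg and Krein (1970). We prove it by interpolating between elementary elimination bounds of the kind used by Golub and Van Loan (1979).

## 6 Conclusion

Relative gradient error selects a fractional order of momentum, namely $\arccos(\alpha)/\pi$. This order gives the exact exponent under cumulative errors, and the exact exponent under pointwise errors for methods with bounded overshoot.

We have not determined the pointwise exponent when polynomial overshoot is allowed. Our lower bounds also do not cover randomized methods or access to function values. Finally, we count only gradient queries, and (5) as written stores all the gradients of a run.

## Appendix A: Upper Bounds

### A.1 Proof of Theorem 1

Let $\Delta=f(x_0)-f_*$. For the analysis, set $x_i=x_0$ for $-m\le i<0$ and $x_i=x_*$ for $i<-m$. Let $g_i=\nabla f(x_i)$ and $y_i=x_i-g_i/L$ for all $i$. The sequence $\tilde g$ remains zero at negative indices.

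**A Lyapunov function.** Smoothness and convexity give (Nesterov, 2004, Theorem 2.1.5)
$$B(i,k):=f(x_k)-f(x_i)-\langle g_i,x_k-x_i\rangle-\frac{\|g_i-g_k\|^2}{2L}\ge0.$$
With $\varphi_i=\langle g_i,x_i\rangle-f(x_i)-\|g_i\|^2/(2L)$, we have $B(i,k)=\varphi_i-\varphi_k-\langle y_k,g_i-g_k\rangle$. Consequently
$$B(i,k)=B(i,k-1)-B(k,k-1)+\langle g_k-g_i,\,y_k-y_{k-1}\rangle.\tag{8}$$

Define $V_k=\sum_{j\ge1}q_jB(k-j,k)$ and $w=S^{-r}g$. Multiply (8), with $i=k-j$, by $q_j$ and sum over $j$. Since the $q_j$ decrease and sum to one, and $B(k-1,k-1)=0$, we obtain
$$V_k\le V_{k-1}+\langle w_k,y_k-y_{k-1}\rangle.$$
Now $V_n\ge0$ and $V_0\le Q_m\Delta$. Telescoping and using (5) gives
$$\sum_{k=1}^n\Big\langle w_k,\;\eta(S^r\tilde g)_{k-1}+\frac{g_k-g_{k-1}}L\Big\rangle\le Q_m\Delta.\tag{9}$$

**The initial gradient.** Let $w'$ equal $w$ on $\{1,\dots,n\}$ and zero elsewhere, and let $\hat g=S^rw'$. Since $r<1/2$, the quantity $X=\|\hat g\|_{\ell^2}$ is finite.

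We have $g=S^rw$ and $w_{i-m}=Q_ig_0$ for $0\le i\le m$. Therefore
$$g_k=\hat g_k+b_kg_0\quad(0\le k\le n),\qquad b_k:=\sum_{i=0}^m a^r_{k+m-i}Q_i\quad(k\ge0).$$
The composition property gives $b_0=1$. The decay property shows that $b_k$ is positive and decreasing, and that
$$b_k\le a^r_k\sum_{i=0}^mQ_i\le2\Big(\frac{m+1}{k+1}\Big)^{1-r}.$$
It follows that
$$\|b\|_{\ell^2}^2\le\Big(1+\frac4{1-2r}\Big)(m+1),\qquad\sum_{k\ge1}(b_k-b_{k-1})^2\le1.\tag{10}$$
Put $d_k=b_kg_0+e_k$ for $0\le k<n$, and $d_k=0$ otherwise. Then $\tilde g_k=\hat g_k+d_k$ for $k<n$. The hypothesis on the errors gives
$$\|d\|_{\ell^2}\le\alpha X+2\|b\|_{\ell^2}\|g_0\|+E.\tag{11}$$

**The phase estimate.** Let $W(z)=\sum_kw'_kz^k$. The generating function of $\hat g$ is $\hat G=(1-z)^{-r}W$. The function $(1-z)^{-2r}$ belongs to the Hardy space $H^1$, so its Fourier coefficients are the $a_j^{2r}$. By Parseval's identity, the terms of (9) that contain $\hat g$ sum to the average over the unit circle of
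$$\left(\eta\,\mathrm{Re}\big(ze^{-2ir\psi}\big)+\frac{\varrho^{1+r}}L\cos\big((1-r)\psi\big)\right)\|\hat G(z)\|^2.$$
We have $\mathrm{Re}(ze^{-2ir\psi})\ge\cos(\pi r)-\varrho$ and $\cos((1-r)\psi)\ge\sin(\pi r/2)\ge r$. The factor in parentheses is therefore at least
$$\eta\Big(\cos(\pi r)-\varrho+\frac2\beta\varrho^{1+r}\Big)\ge\eta\Big(\alpha+\frac\beta2\Big).$$
The last inequality is immediate if $\varrho\le\beta/2$. Otherwise it follows from $\varrho^r\ge\beta/2$.

Two terms of (9) remain. Since $\overline{(1-z)^r}\,z\,(1-z)^{-r}$ has modulus one,
$$\Big|\sum_k\langle w'_k,(S^rd)_{k-1}\rangle\Big|\le X\|d\|_{\ell^2}.$$
Since $\|w'\|_{\ell^2}\le2X$, the second bound in (10) gives
$$\Big|\sum_{k=1}^n\langle w_k,(b_k-b_{k-1})g_0\rangle\Big|\le2X\|g_0\|.$$
Insert these estimates and (11) into (9), and divide by $\eta$:
$$\frac\beta2X^2\le X\left[\Big(2\|b\|_{\ell^2}+\frac4{r\beta}\Big)\|g_0\|+E\right]+\frac{2LQ_m\Delta}{r\beta}.$$
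By (10) and $Q_m\le(m+1)^{-r}$, this bounds $X^2$ by the right side of (6). Finally, $\sum_{k=0}^n\|g_k\|^2\le2X^2+2\|b\|_{\ell^2}^2\|g_0\|^2$. ∎

### A.2 Proof of Theorem 2

Let $\hat x_i$ minimize $f_i$, and put $\delta_i=\min\{\mu_iR,\|g_0\|\}$. Then $\delta_0=\|g_0\|$ and $\delta_{i+1}\ge\delta_i/4$.

We have $\nabla f(\hat x_i)=\mu_i(x_0-\hat x_i)$. The inequality $f_i(\hat x_i)\le f_i(x_*)$ gives $\|\hat x_i-x_0\|\le R$. Monotonicity of $\nabla f$ between $\hat x_i$ and $x_0$ gives $\|\nabla f(\hat x_i)\|\le\|g_0\|$. Hence $\|\nabla f(\hat x_i)\|\le\delta_i$.

The two summands in
$$\nabla f_i(x)=\big(\nabla f(x)-\nabla f(\hat x_i)\big)+\mu_i(x-\hat x_i)$$
have a nonnegative inner product. Therefore
$$\|\nabla f(x)\|\le\|\nabla f_i(x)\|+\delta_i.\tag{12}$$
In particular, the error at a query $x$ of epoch $i$ has norm at most $\alpha\|\nabla f_i(x)\|+\delta_i$.

Let $G_i=\|\nabla f_i(u_i)\|$. The function $f_i$ is $2L$-smooth, and $f_i(u_i)-\min f_i\le G_i^2/(2\mu_i)$. Theorem 1, with $m+1=2^i$ and $E^2=J2^i\delta_i^2$, gives
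$$\sum_{k\in\text{epoch }i}\|\nabla f_i(x_k)\|^2\le C_1\,2^i\,(2G_i^2+J\delta_i^2),\tag{13}$$
where $C_1$ does not depend on $J$. The choice of $u_{i+1}$ ensures that
$$(1-\alpha)\|\nabla f_i(u_{i+1})\|\le2\min_{k\in\text{epoch }i}\|\nabla f_i(x_k)\|+2\delta_i.$$
Also, $\nabla f_{i+1}$ is a convex combination of $\nabla f_i$ and $\nabla f$. So (12) gives $G_{i+1}\le\|\nabla f_i(u_{i+1})\|+\delta_i$. Together these yield
$$G_{i+1}\le\frac2{1-\alpha}\sqrt{\frac{2C_1}J}\;G_i+C_2\delta_i.$$

Choose $J$ so that the coefficient of $G_i$ is at most $1/8$. Since $G_0=\delta_0$, induction gives $G_i\le\max\{1,8C_2\}\,\delta_i$. Thus
$$f(u_i)-f_*\le\frac{G_i^2}{2\mu_i}+\frac{\mu_iR^2}2\le CLR^2\,2^{-(1+r)i}.$$
The output after $n$ queries is $u_i$, where $J(2^i-1)\le n<J(2^{i+1}-1)$. This proves the rate.

By (12) and (13), the sum in (4) is at most $C2^i\|g_0\|^2$. Since $2^i\le n+1$, the overshoot is at most $C$. ∎

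### A.3 Proof of the Upper Bound in Theorem 4

Apply Theorem 1 with $E=0$ and $m+1=\lceil\kappa^{1/(1+r)}\rceil$. Strong convexity gives $f(x)-f_*\le\|\nabla f(x)\|^2/(2\mu)$. Using this at $x_0$, we get
$$\sum_{k=0}^n\|g_k\|^2\le C\kappa^{1/(1+r)}\|g_0\|^2.$$
Using it at each iterate, together with Jensen's inequality, shows that the average $\bar x$ of $x_0,\dots,x_n$ satisfies
$$f(\bar x)-f_*\le\frac{C\kappa^{1/(1+r)}}{n+1}\cdot\frac{\|g_0\|^2}{\mu}.\qquad∎$$

## Appendix B: Triangular Factors

### B.1 Proof of Lemma 5

We work over $\mathbb C$ and write $\mathrm{Re}\,Z=(Z+Z^*)/2$.

**Two elementary bounds.** Suppose $\mathrm{Re}\,Z\succeq\delta I$ with $\delta>0$, and put $\chi=\|Z\|/\delta\ge1$. Every principal block of $Z$ has an inverse of norm at most $1/\delta$. We can therefore eliminate blocks from last to first. This gives a unique factorization $Z=U\Lambda$ of the stated form, which depends holomorphically on $Z$.

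Let $Z_k$ be the Schur complement on the first $k$ blocks. Then $\|Z_k\|\le\|Z\|+\|Z\|^2/\delta$. Also $\mathrm{Re}\,Z_k\succeq\delta I$, because $\langle Z_ku,u\rangle=\langle Z\tilde u,\tilde u\rangle$ for an extension $\tilde u$ of $u$.

Let $D_k$ be the last diagonal block of $Z_k$. The $k$th block row of $\Lambda$ is $D_k^{-1}$ times the last block row of $Z_k$, so its norm is at most $2\chi^2$. Hence
$$\|\Lambda\|\le2\chi^2\sqrt n.\tag{14}$$
If $Z$ is also Hermitian, then $Z=\Lambda^*\,\mathrm{diag}(D_k)\,\Lambda$ with $D_k\succeq\delta I$. In that case
$$\|\Lambda\|\le\sqrt\chi.\tag{15}$$

**Interpolation.** Let $\theta=\pi r_*$, and write $P=X+iY$ with $X,Y$ Hermitian. The numerical range of $P$ lies in the disc $|z-1|\le\sin\theta$, and so in the sector $|\arg z|\le\theta$. It follows that
$$(1-\gamma)I\preceq X\preceq2I,\qquad B_\pm:=X\pm Y\cot\theta\succeq0.$$
Set $a_0=\theta/(2r)$, so that $\theta<a_0<\pi/2$. On the strip $0\le\mathrm{Re}\,w\le a_0$, define
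$$Z(w)=e^{iw}B_++e^{-iw}B_-.$$
For $w=a+ib$, the identity $B_++B_-=2X$ gives
$$\mathrm{Re}\,Z(w)=\cos a\,(e^{-b}B_++e^bB_-)\succeq2(1-\gamma)\cos(a_0)\,e^{-|b|}I,\qquad\|Z(w)\|\le8e^{|b|}.$$
Thus the lower factor $\Lambda(w)$ of $Z(w)$ is holomorphic, and $\chi\le Ce^{2|b|}$.

Since $|e^{w^2}|=e^{a^2-b^2}$, (14) shows that $e^{w^2}\Lambda(w)$ has norm at most $C\sqrt n$ on the whole strip. On the line $a=0$ the matrix $Z(w)$ is Hermitian, and (15) bounds the norm by $C$. Hadamard's three-lines theorem now gives
$$\|\Lambda(\theta)\|\le C(\sqrt n)^{\theta/a_0}=Cn^r.$$
Finally $Z(\theta)=2\cos(\theta)P$, so $\Lambda(\theta)$ is the lower factor of $P$. ∎

### B.2 Matrices on a Forest

Write $s\preceq t$ if $s$ equals $t$ or is an ancestor of $t$. Call $s$ and $t$ *comparable* if $s\preceq t$ or $t\preceq s$. For weights $\tau$, let $\|u\|_\tau^2=\sum_t\tau_tu_t^2$.

**Lemma 6.** *Let $K$ and $M$ be real matrices indexed by a finite rooted forest with at most $n$ levels, and let $\tau>0$. Suppose that:*

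- *$K_{tt}=1$, and $K_{ts}=0$ unless $s\preceq t$.*
- *$M$ has nonpositive off-diagonal entries and nonnegative row sums, and $M_{ts}=0$ unless $s$ and $t$ are comparable.*
- *$\|I-MK\|\le\gamma$ in the operator norm of $\|\cdot\|_\tau$.*

*Let $r\in(r_*,1/2)$. For every real vector $u$ there is a vector $\zeta$ such that*
$$\|\zeta\|_\tau\le Cn^r\|Mu\|_\tau,\qquad u_t^2\le n\sum_{s\preceq t}\zeta_s^2\quad\text{for all }t.$$

*Proof.* Group the indices by level, and factor $P=MK=U\Lambda$ by Lemma 5. Then $M=UN$, where $N=\Lambda K^{-1}$ is block lower triangular with identity diagonal blocks.

We claim that $N=I-\Pi$, where $\Pi$ is nonnegative, has row sums at most one, and satisfies $\Pi_{ts}=0$ unless $s$ is a proper ancestor of $t$.

Distinct nodes of the last level are incomparable. So the last diagonal block of $M$ is a diagonal matrix. It equals the last diagonal block of $U$ and is therefore invertible. The sign conditions then give $M_{tt}>0$ for each node $t$ of this level. Row $t$ of $N$ is $M_{t\cdot}/M_{tt}$, which has the claimed form.

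Eliminating $t$ replaces $M_{ss'}$ by $M_{ss'}-M_{st}M_{ts'}/M_{tt}$. This changes only entries indexed by two ancestors of $t$, and these are comparable. Off-diagonal entries stay nonpositive. Row sum $s$ increases by $-M_{st}/M_{tt}$ times row sum $t$, so it stays nonnegative. The Schur complement thus has the same structure as $M$, and the claim follows by induction on the levels.

Take $\zeta=Nu=\Lambda P^{-1}Mu$. The first bound follows from Lemma 5 and $\|P^{-1}\|\le1/(1-\gamma)$. From $u=\zeta+\Pi u$, induction on the level gives $|u_t|\le\sum_{s\preceq t}|\zeta_s|$. The Cauchy–Schwarz inequality gives the second bound. ∎

## Appendix C: Lower Bounds

It suffices to prove the lower bounds for orders below $1/2$. Fix $r\in(r_*,1/2)$ and $n\ge1$.

### C.1 The Tree of All Methods

Let $\mathcal T$ be the tree whose nodes of depth $k\le n$ are the tuples $t=(b_1,\dots,b_k)$ with $b_j\in\mathbb R^j$. The root $o$ is the empty tuple. The nodes on the path to $t$ are its prefixes $t_0=o,t_1,\dots,t_k=t$.

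We attach to each node two vectors $v_t,p_t$ in a real Hilbert space, and a number $h_t\ge0$. Set
$$\xi_t=\sum_{i=0}^{k-1}b_{k,i}\,v_{t_i},\qquad y_t=\xi_t-v_t,\qquad\mathcal E_t=\alpha^2\|v_t\|^2-\|p_t-v_t\|^2,$$
with $\xi_o=0$. Here $\xi_t$ represents a query, and $\gamma^2v_t$ will be the answer to it. We add an index $*$, comparable to every node, with a vector $y_*$ and with $p_*=0$, $h_*=0$.

Let $D,\vartheta>0$. We consider two systems of inequalities. Both contain
$$h_s-h_t-\langle p_t,y_s-y_t\rangle\ge0\quad\text{for all comparable }s,t,\tag{16}$$
$$D^2\|v_o\|^2-\|y_*-y_o\|^2\ge0.\tag{17}$$
*System P* also requires
$$\mathcal E_t\ge0\ \ (\text{all }t),\qquad h_t+\vartheta\sum_{s\preceq t}\|v_s\|^2-\frac D{50}\|v_o\|^2\ge0\ \ (t\text{ of depth }n).\tag{18}$$
*System C* instead requires, for all $t$,
$$\sum_{s\preceq t}\mathcal E_s\ge0,\qquad h_t+\frac12\mathcal E_t-\frac D{50}\|v_o\|^2\ge0.\tag{19}$$
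The indices in (18) and (19) range over tree nodes only.

**Proposition 7.** *There is a constant $C_0$ with the following property. System P has a solution with $\|v_o\|=1$ if $\vartheta D\ge C_0n^{1+2r}$. System C has such a solution if $D\ge C_0n^{1+r}$.*

*Proof.* **Step 1: reduction to finite trees.** Taking $s=*$ in (16) gives
$$0\le h_t\le\langle p_t,\xi_t-v_t-y_*\rangle.$$
Both systems imply $-\mathcal E_t\le\sum_{s\prec t}\|v_s\|^2$. Since $-\mathcal E_t=\gamma^2\|v_t\|^2+\|p_t\|^2-2\langle p_t,v_t\rangle$, we obtain
$$\gamma^2\|v_t\|^2+\|p_t\|^2\le2\|p_t\|\,\|\xi_t-y_*\|+\sum_{s\prec t}\|v_s\|^2.$$
Also $\|y_*\|\le(D+1)\|v_o\|$ by (17). By induction on depth, $\|v_t\|$, $\|p_t\|$ and $\sqrt{h_t}$ are at most $C_t\|v_o\|$, where $C_t$ depends only on $t$, $D$ and $\alpha$.

These bounds hold for a solution on any subtree containing the root. In particular, a nonzero solution has $v_o\ne0$ and can be scaled so that $\|v_o\|=1$.

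After scaling, each inner product and each $h_t$ lies in a fixed compact interval. Every constraint is a closed condition on finitely many of these numbers, and so is positive semidefiniteness of each finite Gram matrix. A positive semidefinite kernel is the Gram kernel of vectors in some Hilbert space. By Tychonoff's theorem, it therefore suffices to find a nonzero solution on each finite subtree $T$ containing the root.

**Step 2: duality.** Suppose that some such $T$ has no nonzero solution. The constraints are linear in $h$ and in the Gram matrix $\mathbf G$ of the vectors $v_t,p_t,y_*$. Apply the minimax theorem on the compact convex set
$$\Big\{(\mathbf G,h):\ \mathbf G\succeq0,\ h\ge0,\ \operatorname{tr}\mathbf G+\sum_th_t=1\Big\}.$$
We obtain a nonnegative combination $\mathcal L$ of the left sides of the constraints that is strictly negative on this set. By homogeneity, $\mathcal L<0$ for every nonzero assignment with $h\ge0$.

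Let $\lambda_{ts}$ be the multipliers of (16). Let $\rho_t$ be the multipliers of the second constraint in (18) or (19), with $\rho_t=0$ where that constraint is absent. Define $\sigma$ and $\tau$ as follows.

- In System P, $\tau_t$ is the multiplier of $\mathcal E_t\ge0$, and $\sigma_s=\vartheta\sum_{t\succeq s}\rho_t$.
- In System C, $\sigma_s$ is the sum over $t\succeq s$ of the multipliers of the first constraint in (19), and $\tau_t=\sigma_t+\rho_t/2$.

Let $\iota=1$ for System P and $\iota=0$ for System C. Then
$$\mathcal L=[\text{terms from (16), (17)}]+\sum_{t\in T}\Big(\tau_t\mathcal E_t+\iota\,\sigma_t\|v_t\|^2+\rho_t\Big(h_t-\frac D{50}\|v_o\|^2\Big)\Big).$$
We evaluate $\mathcal L$ on one-dimensional assignments. Write $T'=T\setminus\{o\}$ and $u_t=y_t-y_o$. The norms $\|\cdot\|_\tau$ and $\|\cdot\|_\sigma$ are taken over $T'$, and $\|\cdot\|_\rho$ over $T$.

**Step 3: a quadratic with no errors.** Set $v_o=1$, and solve $v_t=1+u_t/D$ recursively. This is possible because $u_t=\xi_t-v_t-y_o$, and $\xi_t$ depends only on proper ancestors of $t$. Denote the solution by $\bar v,\bar u$.

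Take $p=v=\bar v$, $h_t=D\bar v_t^2/2$ and $y_*=y_o-D$. These are the derivatives, values and minimizer of the convex function $y\mapsto\frac D2(1+(y-y_o)/D)^2$. Thus (16) and (17) hold, and $\mathcal L<0$ gives
$$\alpha^2\big(\tau_o+\|\bar v\|_\tau^2\big)+\frac D2\|\bar v\|_\rho^2<\frac D{50}\sum_t\rho_t.$$
In particular $\sum_t\rho_t>0$, and we rescale all multipliers so that this sum is one. Then
$$\tau_o+\|\bar v\|_\tau^2\le CD,\qquad\|\bar v\|_\rho<\frac15.\tag{20}$$

**Step 4: a matrix close to the identity.** Now take $h=0$, $y_*=y_o$ and $p_o=0$, leaving the other variables free. Choosing $v=0$ and $p$ equal to the indicator of $t$ shows that $\tau_t>0$ on $T'$.

Define a matrix $M$ on $T'$ by
$$(Mu)_t=\frac1{2\tau_t}\sum_s\lambda_{ts}(u_t-u_s),\qquad\text{with }u_o=u_*=0.$$
It satisfies the sign and support conditions of Lemma 6. Dropping nonnegative terms from $\mathcal L\le0$ gives
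$$\alpha^2\|v\|_\tau^2-\|p-v\|_\tau^2+2\langle p,Mu\rangle_\tau+\iota\|v\|_\sigma^2\le\Big(\tau_o+\frac D{50}\Big)v_o^2.$$
With $p=v+Mu$ on $T'$, this becomes
$$\|v+Mu\|_\tau^2+\iota\|v\|_\sigma^2\le\gamma^2\|v\|_\tau^2+\Big(\tau_o+\frac D{50}\Big)v_o^2\qquad\text{for all }v.\tag{21}$$
When $v_o=0$, we have $u=-Kv$ for a matrix $K$ as in Lemma 6. So (21) gives $\|I-MK\|\le\gamma$.

Moreover, $\sigma\le\tau$ on $T'$. This holds by definition in System C. In System P it follows from (21) with $v$ an indicator.

**Step 5: the quadratic run stays near its start.** Apply (21) to $\bar v$ and use (20). This gives $\|M\bar u\|_\tau^2\le CD$. Since $\bar u=D(\bar v-1)$, Lemma 6 provides a vector $\zeta$ on $T'$ with
$$\|\zeta\|_\sigma^2\le Cn^{2r}D,\qquad(\bar v_t-1)^2\le\frac n{D^2}\sum_{o\ne s\preceq t}\zeta_s^2.\tag{22}$$

In System P we have $\sum_{t\succeq s}\rho_t=\sigma_s/\vartheta$. Hence
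$$\|\bar v-1\|_\rho^2\le\frac{n}{\vartheta D^2}\|\zeta\|_\sigma^2\le\frac{Cn^{1+2r}}{\vartheta D}\le\frac14$$
for large $C_0$. Together with (20), this contradicts $\|1\|_\rho=1$.

In System C, $\sigma_s$ is at least the sum of $\sigma$ over the children of $s$. Thus $\sum_{t\succeq s}\sigma_t\le n\sigma_s$ for $s\in T'$. For large $C_0$, (22) gives
$$\|\bar v-1\|_\sigma^2\le\frac{Cn^{2+2r}}D\le\frac D{50}.$$
Keep $v=\bar v$, but double the curvature of the quadratic. That is, take $p=2\bar v-1$, $h_t=Dp_t^2/4$ and $y_*=y_o-D/2$, which come from the function $y\mapsto\frac D4(1+2(y-y_o)/D)^2$. Again (16) and (17) hold, and now $\mathcal E_t\ge-(\bar v_t-1)^2$. From $\mathcal L<0$ and $\tau=\sigma+\rho/2$, we obtain
$$\frac D4\|2\bar v-1\|_\rho^2<\frac D{50}+\|\bar v-1\|_\sigma^2+\frac12\|\bar v-1\|_\rho^2.$$
By (20), the left side exceeds $0.09D$, and the right side is less than $0.04D+0.72$. This is a contradiction once $C_0\ge15$. ∎

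### C.2 From the Tree to a Function

**Proposition 8.** *Take a solution of either system with $\|v_o\|=1$ and $D\ge1$. Let a method start at $x_0=0$ in dimension $d\ge3n+3$. There are a branch $t_0,\dots,t_n$, a convex $1$-smooth function $f$, and errors such that:*

1. *The errors satisfy (1) for System P, and (2) for System C.*
2. *$f_*=0$, $\|x_*\|\le2D$ and $\|\nabla f(x_0)\|\le2$.*
3. *$f(x_k)\ge h_{t_k}+\frac12\mathcal E_{t_k}$ for all $k\le n$.*
4. *For System P, $\|\nabla f(x_k)\|\ge(1-\alpha)\|v_{t_k}\|$ for all $k\le n$.*

*Proof.* We choose an isometry $\Phi$ as the method runs, as in the resisting oracles of Nemirovski and Yudin (1983). We treat the output $x_n$ as one more query.

Suppose $\Phi$ is defined on $\mathcal V_{k-1}=\operatorname{span}\{v_{t_0},\dots,v_{t_{k-1}}\}$ and the method queries $x_k$. Choose a child $t_k$ of $t_{k-1}$ for which $\Phi\xi_{t_k}$ is the orthogonal projection of $x_k$ onto $\Phi\mathcal V_{k-1}$. For $k=0$, take $t_0=o$. Extend $\Phi$ isometrically to $\mathcal V_k$, sending the new orthogonal direction, if there is one, to a vector orthogonal to $x_0,\dots,x_k$. Answer $\tilde g_k=\gamma^2\Phi v_{t_k}$.

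At the end, let $\mathcal W$ be the span of $y_*$ and all the vectors $v_{t_k},p_{t_k}$. Extend $\Phi$ to $\mathcal W$, again sending new directions to vectors orthogonal to every query. There is room to do so, because $\dim\mathcal W\le2n+3$ and $x_0=0$. By construction, $\Phi^\top x_k=\xi_{t_k}$ for every $k$.

On $\mathcal W$, define
$$H(y)=\max\Big\{0,\ \max_k\big(h_{t_k}+\langle p_{t_k},y-y_{t_k}\rangle\big)\Big\},\qquad F(\xi)=\min_y\Big\{H(y)+\tfrac12\|y-\xi\|^2\Big\}.$$
All nodes of a branch are comparable. So (16) gives $p_{t_k}\in\partial H(y_{t_k})$ and $H(y_*)=0$. The Moreau envelope $F$ is convex and $1$-smooth, and hence so is $f=F\circ\Phi^\top$. Its minimum is zero, attained at $x_*=\Phi y_*$, and $\|x_*\|\le D+1\le2D$.

Fix $k$, omit the subscript $t_k$, and let $G=\nabla F(\xi)$. Then $\nabla f(x_k)=\Phi G$. We have $G\in\partial H(\xi-G)$ and $p\in\partial H(\xi-v)$. Monotonicity gives $\langle G-p,v-G\rangle\ge0$, and therefore
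$$\|G-v\|\le\|p-v\|.\tag{23}$$
Expanding the squares and using (23),
$$\alpha^2\|g_k\|^2-\|e_k\|^2=\alpha^2\|G\|^2-\|\gamma^2v-G\|^2=\gamma^2\big(\alpha^2\|v\|^2-\|G-v\|^2\big)\ge\gamma^2\mathcal E.$$
This proves item 1.

Whenever $\mathcal E\ge0$, (23) gives $\|G-v\|\le\alpha\|v\|$. This proves item 4. It also completes item 2, because $\mathcal E_o\ge0$ in both systems.

Finally, replacing $H$ by its $k$th affine piece in the definition of $F$ gives
$$F(\xi)\ge h+\langle p,v\rangle-\tfrac12\|p\|^2\ge h+\tfrac12\mathcal E,$$
which is item 3. ∎

### C.3 Proof of Theorem 3

Set
$$D=C_1An^{1+r},\qquad\vartheta=\frac{(1-\alpha)^2D}{400(n+1)A^2}.$$
For a large enough constant $C_1\ge1$, we have $\vartheta D\ge C_0n^{1+2r}$. By translating and rescaling, we may assume $x_0=0$, $L=1$ and $R=2D$. Apply Propositions 7 and 8 to System P.

Suppose the overshoot is at most $A$. Items 2 and 4 give
$$\vartheta\sum_{k=0}^n\|v_{t_k}\|^2\le\frac{4\vartheta(n+1)A^2}{(1-\alpha)^2}=\frac D{100}.$$
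By (18) and item 3,
$$f(x_n)-f_*\ge\frac D{100}=\frac{LR^2}{400\,C_1A\,n^{1+r}}.\qquad∎$$

### C.4 Proof of the Lower Bound in Theorem 4

Write $r$ for $r'$. Choose $\delta\in(0,1/2]$ so small that $\alpha'=(1-\delta)\alpha$ satisfies $\arccos(\alpha')/\pi<r$. We use System C at error level $\alpha'$.

Translate and rescale so that $x_0=0$ and $L=1+\mu$, which means $\mu=1/(\kappa-1)$. Set
$$D=\frac{\delta^2}{100\mu},\qquad n=\Big\lfloor(D/C_0)^{1/(1+r)}\Big\rfloor.$$
For large $\kappa$, we have $n\ge c\kappa^{1/(1+r)}$ and $n\ge1$.

Run the construction of Proposition 8, adding $\mu x_k$ to each answer before passing it to the method. We obtain a function $f$ with $f(x_k)\ge D/50$ for all $k\le n$, by (19) and item 3. The answers are estimates of the gradient of
$$f_\mu=f+\frac\mu2\|\cdot\|^2,$$
with the same errors $e_k$. This function is $L$-smooth and $\mu$-strongly convex.

We check that the errors are admissible for $f_\mu$. Let $\ell_k=\|\nabla f(x_k)+\mu(x_k-x_*)\|$. Convexity gives
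$$\ell_k^2\ge\|\nabla f(x_k)\|^2+2\mu f(x_k)\ge\|\nabla f(x_k)\|^2+\frac{\mu D}{25}.$$
Also $\mu^2\|x_*\|^2\le4\mu^2D^2=\delta^2\mu D/25\le\delta^2\ell_k^2$. Therefore
$$\|\nabla f_\mu(x_k)\|\ge(1-\delta)\ell_k\ge(1-\delta)\|\nabla f(x_k)\|.$$
The errors satisfy (2) for $f$ at level $\alpha'$, so they satisfy it for $f_\mu$ at level $\alpha$.

Finally,
$$f_\mu(x_n)-\min f_\mu\ge\frac D{50}-\frac\mu2\|x_*\|^2\ge\frac{(1-\delta^2)D}{50}\ge\frac D{100},$$
while $\|\nabla f_\mu(x_0)\|^2/\mu\le400D/\delta^2$. Thus (7) fails whenever $\varepsilon<\delta^2/40000$. A method that uses fewer than $n$ queries can be padded to $n$ queries, so $N(\kappa,\varepsilon)>n$. ∎
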